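# Sampling from a $k$-DPP with one tangent plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-DPP selects $k$ out of $n$ items with probability proportional to the corresponding principal minor of a kernel matrix. Calandriello, Dereziński and Valko showed that it can be sampled exactly after reading only a fraction of the items. Their proof uses random-size DPPs, a spectrally accurate dictionary and a binary search over rescalings of the kernel. We give a short, self-contained proof that needs none of these. The $k$th root of the generating polynomial is concave, so its tangent planes are envelopes for rejection sampling. A random walk that multiplies the polynomial by exactly $1+1/k$ at each step finds a good one. The analysis consists of three applications of the tangent inequality, and it also improves the running time.

## 1 Introduction

Tasks such as summarization and experimental design call for a few mutually dissimilar items from a large collection. Determinantal point processes (DPPs) are a standard model for this choice [16]. Given an $n\times n$ positive semi-definite (PSD) matrix $\mathbf L$, we write $S\sim k\text{-DPP}(\mathbf L)$ if $S$ is a random $k$-element subset of $[n]=\{1,\dots,n\}$ with $\Pr(S)\propto\det(\mathbf L_S)$. The number of items a sampler must read is controlled by the effective dimension $d_{\rm eff}=\mathrm{tr}(\mathbf L(\mathbf L+\mathbf I)^{-1})$.

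**Earlier samplers.** The classical exact sampler diagonalizes $\mathbf L$ [16]. Markov chain methods are faster but approximate [3, 1, 2]. They can be made exact by occasionally running an exponential-time correction [15]. For low-rank kernels there is a fast exact sampler that starts by reading the whole input [5]. For general kernels, DPP-VFX [10] is exact and takes time nearly linear in $n$, and $\alpha$-DPP [6] improves on it by leaving most items unread when $d_{\rm eff}$ is large.

| Algorithm | Complexity |
|---|---|
| Spectral sampler [16] | $n^3$ |
| DPP-VFX [10] | $nk^{10}+k^{15}$ |
| $\alpha$-DPP [6] | $(\beta nk^6+k^9)\sqrt k$ |
| This paper | $\beta nk^6+k^8$ |

*Table 1: Exact $k$-DPP samplers, without logarithmic factors. The fraction $\beta\le1$ is defined in Theorem 1.*

We know of no proof of the $\alpha$-DPP guarantee other than the original one, which has three parts:

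1. A sampler for random-size DPPs, built from regularized DPPs and Poisson thinning.
2. A spectrally accurate dictionary, built by modifying BLESS [19], whose analysis uses matrix concentration.
3. A binary search for a rescaling of $\mathbf L$, justified by estimates on Poisson Binomial distributions.

**Main contribution: a direct sampler of fixed size.** We replace all three parts by one random walk followed by one rejection test. The next statement contains Theorem 1 of [6], with a smaller running time.

**Theorem 1.** *Let $\mathbf L\succeq0$ satisfy $\max_{ij}\mathbf L_{ij}\le\kappa^2$, let $1\le k\le d_{\rm eff}$ and $0<\delta\le 1/2$, and put*
$$\beta=\min\{k^2\kappa^2/d_{\rm eff},\,1\},\qquad \ell=\lceil\ln((k+1)n\kappa^2)\rceil .$$
*There is an algorithm which, given $k,\kappa,\delta$ and access to the entries of $\mathbf L$, returns $S\sim k\text{-DPP}(\mathbf L)$. With probability at least $1-\delta$, it observes $O(\beta n\,\ell\log(1/\delta))$ items and runs in time*
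$$O\Big(\big(\min\{\kappa^2/d_{\rm eff},1\}\,nk^6\ell^3+k^8\ell^4\big)\log(1/\delta)\Big)\;\le\;\widetilde O\big((\beta nk^6+k^8)\log(1/\delta)\big).$$

Apart from textbook facts, the only result we use without proof is the spectral sampler. It draws exactly from the $k$-DPP of an $m\times m$ PSD matrix of rank at least $k$, using one eigendecomposition and $O(mk^3)$ further operations [16].

**Model and logarithmic factors.** As in [6], arithmetic is exact, an $m\times m$ eigendecomposition costs $O(m^3)$, $\delta$ is an input, and $\widetilde O$ hides logarithms of $n$ and $n\kappa^2$. An item is *observed* if some entry in its row of $\mathbf L$ is read.

The fraction $\beta$ has to be understood up to logarithmic factors, both here and in [6], where each of $\widetilde O(\sqrt k)$ calls draws a fresh sample of order $\beta n$ items. To see that some such factor is needed, take $k=\kappa=1$ and a diagonal $0/1$ matrix with $m$ ones in random positions, where $1\ll m\ll n$. Then $\beta=2/m$. An exact sampler must find a one, and the first $c\beta n$ items it observes contain none with probability about $e^{-2c}$.

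**Origins of the ideas.** Our rejection test extends determinantal rejection sampling [11], which treats $k=\mathrm{rank}(\mathbf L)$ with known leverage scores and uses the AM–GM inequality. The tangent inequality at the all-ones vector appears in [1, Lemma 13], where it is used to analyze a Markov chain. Tangent envelopes go back to adaptive rejection sampling [14], and thinning uniform proposals by means of $\kappa^2$ comes from [19, 6].

Adding a sampled item with weight inverse to its current score is a technique from randomized and online sparsification [17, 7], and [7] also tracks a determinant. Returning a random iterate is common in stochastic optimization [13]. Keeping the output independent of the running time is the interruptibility of [12]. What we add is the use of a tangent plane at a sparse point, together with the two telescoping arguments showing that the walk finds a good point cheaply.

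## 2 Sampling from a $k$-DPP with a tangent envelope

In this section we show that any starting vector of weights yields an exact sampler. The choice of the vector affects only the efficiency, which is the subject of Section 3.

**Notation.** Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. Applied to a matrix, it means $e_j$ of the eigenvalues, which is the sum of the $j\times j$ principal minors. We write $\mathbf u_i$ for the $i$th coordinate vector, $z^S=\prod_{i\in S}z_i$, and $\lambda_{-i}$ for the vector $\lambda$ with its $i$th entry removed. Note that $k\le d_{\rm eff}<\mathrm{rank}(\mathbf L)$ and $d_{\rm eff}\le\mathrm{tr}(\mathbf L)\le n\kappa^2$.

### 2.1 Background: concavity of the generating polynomial

To give the walk a starting point, we append $k$ orthonormal *dummy* items, so that the kernel becomes $\bar{\mathbf L}=\mathbf L\oplus\mathbf I_k$. For weights $z\in\mathbb R_{\ge0}^{n+k}$, let $\mathbf K(z)$ be the matrix with entries $\sqrt{z_iz_j}\,\bar{\mathbf L}_{ij}$, restricted to the support of $z$. Define
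$$g(z)=\sum_{|S|=k}\det(\bar{\mathbf L}_S)z^S=e_k(\mathbf K(z)),\qquad h(z)=\sum_{|T|=k-1}\det(\bar{\mathbf L}_T)z^T=e_{k-1}(\mathbf K(z)).$$
Both polynomials are affine in each coordinate. Set $f=g^{1/k}$ and $\rho=g/h$, with $\rho=0$ where $h=0$. These two functions are homogeneous of degree one, and they are concave by a classical theorem, whose short proof we recall in Appendix C.

**Proposition 1** (Marcus and Lopes [18]). *We have $\rho\le f$. For all $y,z\ge0$ with $g(z)>0$,*
$$f(y)\le\langle\nabla f(z),y\rangle\qquad\text{and}\qquad\rho(y)\le\langle\nabla\rho(z),y\rangle. \tag{1}$$

Two weight vectors play a special role. The indicator $\mathbf w_0$ of the dummy items has $g(\mathbf w_0)=1$ and $h(\mathbf w_0)=k$. The indicator $\mathbf 1$ of $\{i\in[n]:\mathbf L_{ii}>0\}$ has $g(\mathbf 1)=e_k(\mathbf L)>0$ and $h(\mathbf 1)=e_{k-1}(\mathbf L)$. Items with $\mathbf L_{ii}=0$ appear in neither polynomial. We write $Dg(z)=\langle\nabla g(z),\mathbf 1\rangle=\sum_{i\in[n]}\partial_ig(z)$, and use $D$ in the same way for other functions.

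### 2.2 Exact sampling from any weight vector

Fix $z\ge\mathbf w_0$, and call $\partial_ig(z)$ the *score* of item $i\in[n]$. Our basic step picks an item in proportion to its score and gives it a weight inverse to that score. Dummy items are never picked.

> **Algorithm 1:** Draw$(z)$
> 1. Repeat at most $n$ times, stopping as soon as an item is kept: pick $i\in[n]$ uniformly and keep it with probability $\partial_ig(z)/(\kappa^2h(z))$.
> 2. If no item was kept, evaluate all $n$ scores and pick $i$ with probability $\partial_ig(z)/Dg(z)$.
> 3. Return the vector $\xi=\dfrac{g(z)}{k\,\partial_ig(z)}\,\mathbf u_i$.

Its behavior is described by two quantities that are never computed:
$$\alpha(z)=\frac{k\,g(z)}{Dg(z)},\qquad C(z)=\frac{n\kappa^2h(z)}{Dg(z)}.$$

**Lemma 1.** *For $z\ge\mathbf w_0$, Algorithm 1 is well defined, and its output satisfies*
$$\langle\nabla g(z),\xi\rangle=\frac{g(z)}k,\qquad \mathbb E[\xi]=\frac{\alpha(z)}{k^2}\,\mathbf 1. \tag{2}$$
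*The number of scores it evaluates is independent of $\xi$, is at most $2n$, and has mean at most $2C(z)$.*

The intermediate sample is a sum of $k^2$ draws.

> **Algorithm 2:** Attempt$(z)$
> 1. Let $y=\xi_1+\dots+\xi_{k^2}$, where the $\xi_j$ are independent outputs of Draw$(z)$.
> 2. With probability $g(y)/g(z)$, return $S\sim k\text{-DPP}(\mathbf K(y))$, using the spectral sampler. Otherwise fail.

**Theorem 2.** *For $z\ge\mathbf w_0$, we have $g(y)\le g(z)$ always. Algorithm 2 succeeds with probability at least $\frac12a(z)^k$, where*
$$a(z)=\alpha(z)f(\mathbf 1)/f(z).$$
*Conditioned on success and on the number of scores evaluated, its output has law $k\text{-DPP}(\mathbf L)$.*

**Proof sketch.** The first identity in (2) says that the tangent plane of $f$ at $z$ takes the value $f(z)$ at $y$, so $f(y)\le f(z)$. The second makes $\mathbb E[y^S]$ the same for all sets $S$ of positive probability. The full proofs are in Appendix A.

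## 3 Efficient construction of the envelope via a random walk

We now need a vector $z$ with $a(z)\ge1-O(1/k)$. We obtain it by repeatedly adding Draw$(z)$ to $z$ and stopping at a random time. Put
$$\gamma=(1+1/k)^{1/k},\qquad N=k(k+1)\ell.$$

> **Algorithm 3:** Trial
> 1. Pick $\tau\in\{0,\dots,N-1\}$ with $\Pr(\tau=s)\propto\gamma^s$.
> 2. For $s=0,\dots,\tau-1$, set $\mathbf w_{s+1}=\mathbf w_s+\text{Draw}(\mathbf w_s)$.
> 3. Run Attempt$(\mathbf w_\tau)$.

Each step changes a single coordinate, in which $g$ is affine. By (2), it therefore multiplies $g$ by exactly $1+1/k$. So, whichever items are drawn,
$$f(\mathbf w_s)=\gamma^s. \tag{3}$$

### 3.1 Acceptance probability

The effective dimension enters the analysis through the following bound. It also follows from Darroch's theorem [8], but we prove it directly in Appendix C.

**Lemma 2.** *We have $\rho(\mathbf 1)\ge d_{\rm eff}/k\ge1$.*

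On average the walk moves in the direction $\mathbf 1$, by an amount proportional to $\gamma^sa(\mathbf w_s)$. By concavity, $f$ can grow as fast as (3) says only if these amounts are large. Appendix B turns this into the next lemma.

**Lemma 3.** *We have $\mathbb E[a(\mathbf w_\tau)]\ge(k/(k+1))^2$, and a trial succeeds with probability at least $1/15$.*

### 3.2 Counting the observed items

A single draw may be expensive, but the expected increase of $\ln\rho$ is then large in proportion. Since $\rho\le f$, the total increase is bounded, and this gives the following (Appendix B).

**Lemma 4.** *The number $Q$ of scores evaluated in a trial satisfies $\mathbb E[Q]\le18Nn\kappa^2/d_{\rm eff}$.*

Scores are cheap to evaluate because the weight vectors are sparse (Appendix C).

**Lemma 5.** *Let $z\ge\mathbf w_0$ have support of size $m$. In $O(m^3)$ time one can compute $g(z)$ and $h(z)$, and then any score $\partial_ig(z)$ in $O(m^2)$ further time. Only item $i$ and the items in the support are observed.*

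### 3.3 Overall time complexity

*Proof of Theorem 1.* Run $r=\lceil30\ln(1/\delta)\rceil$ independent trials in lockstep, each evaluating one score per round. Return the output of the first trial to succeed, breaking ties by index. If all $r$ trials fail, start again. By Lemma 3, this terminates almost surely.

The winner is determined by which trials succeed and by their counts $Q$. Condition on this information, and also on the vector $\mathbf w_\tau$ and the cost of the walk in each trial. By Theorem 2, the output of each successful trial still has law $k\text{-DPP}(\mathbf L)$. Hence the algorithm is exact.

Let $Q_0=540Nn\kappa^2/d_{\rm eff}$. By Lemmas 3 and 4 and Markov's inequality, a trial succeeds with $Q\le Q_0$ with probability at least $\frac1{15}-\frac1{30}=\frac1{30}$. So, except with probability $(1-\frac1{30})^r\le\delta$, the algorithm stops within $Q_0$ rounds of the first batch.

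Suppose this happens. Every observed item has had its score evaluated, so at most $\min\{n,rQ_0\}$ items are observed. Each trial makes at most $N+k^2\le2N$ draws, and so evaluates at most $\min\{Q_0,4Nn\}$ scores. It works with at most $N+1$ weight vectors, each with support of size at most $2N$. The spectral sampler costs $O(k^6)$. By Lemma 5, the time per trial is
$$O\big(N^2\min\{Q_0,Nn\}+N^4\big)=O\big(\min\{\kappa^2/d_{\rm eff},1\}\,nN^3+N^4\big).$$
Multiplying by $r$ and using $N\le2k^2\ell$ gives the stated bounds. ∎

## A Correctness of the sampler (Algorithms 1 and 2)

*Proof of Lemma 1.* For $i\in[n]$ we have $\partial_ig(z)=\sum_T\det(\bar{\mathbf L}_{T\cup\{i\}})z^T$, where $T$ ranges over the sets of size $k-1$ that avoid $i$. A set of $k-1$ dummies contributes at least $\mathbf L_{ii}$, and every $T$ satisfies $\det(\bar{\mathbf L}_{T\cup\{i\}})\le\mathbf L_{ii}\det(\bar{\mathbf L}_T)$. Therefore
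$$\mathbf L_{ii}\le\partial_ig(z)\le\mathbf L_{ii}\,h(z)\le\kappa^2h(z).$$
So step 1 uses valid probabilities, and the items with positive score are exactly those in the support of $\mathbf 1$.

Given the iteration at which the item is kept, or given that step 2 is reached, item $i$ is chosen with probability $\partial_ig(z)/Dg(z)$. This proves the independence claim, and (2) follows from the definition of $\xi$.

Each iteration of step 1 keeps an item with probability $1/C(z)$. The number of evaluations is thus at most $2\min\{G,n\}$, where $G$ is geometric with mean $C(z)$. ∎

*Proof of Theorem 2.* Since $\nabla f=\frac{f}{kg}\nabla g$, (2) gives $\langle\nabla f(z),\xi_j\rangle=f(z)/k^2$ for each $j$. By (1),
$$f(y)\le\langle\nabla f(z),y\rangle=f(z),$$
so $g(y)\le g(z)$.

Condition on the number of scores evaluated in each draw. By Lemma 1, this does not change the law of $(\xi_1,\dots,\xi_{k^2})$. Given $y$, a $k$-element set $S$ is returned with probability $\det(\bar{\mathbf L}_S)y^S/g(z)$. This is zero unless $S$ lies in the support of $\mathbf 1$, so fix such an $S$ and expand
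$$y^S=\sum_{\pi:S\to[k^2]}\ \prod_{i\in S}(\xi_{\pi(i)})_i .$$
Each $\xi_j$ has only one nonzero coordinate, so only injective maps $\pi$ contribute. By independence and (2), each such term has mean $(\alpha(z)/k^2)^k$. Hence
$$\Pr(\text{return }S)=c_k\,\frac{\alpha(z)^k}{g(z)}\,\det(\mathbf L_S),\qquad c_k=\prod_{j=0}^{k-1}\Big(1-\frac j{k^2}\Big)\ge1-\frac{k-1}{2k}\ge\frac12 .$$
This is proportional to $\det(\mathbf L_S)$, and its sum over $S$ is $c_k\alpha(z)^kg(\mathbf 1)/g(z)=c_ka(z)^k$. ∎

## B Proofs for the random walk (Algorithm 3)

For the analysis, continue the walk up to $\mathbf w_N$, independently of $\tau$. From $\frac1{k+1}\le\ln(1+\frac1k)\le\frac1k$ we get
$$\frac1{k(k+1)}\le\ln\gamma\le\frac1{k^2},\qquad\text{and so}\qquad (k+1)n\kappa^2\le e^{\ell}\le\gamma^N\le e^{2\ell}. \tag{4}$$

*Proof of Lemma 3.* By (3) and (1), $\gamma^N=f(\mathbf w_N)\le\langle\nabla f(\mathbf 1),\mathbf w_N\rangle$. The right side is linear in $\mathbf w_N$, and $\langle\nabla f(\mathbf 1),\mathbf 1\rangle=f(\mathbf 1)$ by homogeneity. Taking expectations with (2), and using $\alpha(\mathbf w_s)f(\mathbf 1)=\gamma^sa(\mathbf w_s)$, we obtain
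$$\gamma^N\le\langle\nabla f(\mathbf 1),\mathbf w_0\rangle+\frac1{k^2}\sum_{s=0}^{N-1}\gamma^s\,\mathbb E[a(\mathbf w_s)]. \tag{5}$$

Each of the $k$ dummies $j$ has $\partial_jg(\mathbf 1)=h(\mathbf 1)$, so the first term equals $f(\mathbf 1)/\rho(\mathbf 1)$. By Lemma 2 and (4), it is at most
$$f(\mathbf 1)=e_k(\mathbf L)^{1/k}\le\mathrm{tr}(\mathbf L)\le n\kappa^2\le\frac{\gamma^N}{k+1}.$$
By the choice of $\tau$, and since $\gamma-1\ge\ln\gamma\ge\frac1{k(k+1)}$, the second term equals
$$\frac{\gamma^N-1}{k^2(\gamma-1)}\,\mathbb E[a(\mathbf w_\tau)]\le\frac{k+1}k\,\gamma^N\,\mathbb E[a(\mathbf w_\tau)].$$

Substituting both bounds into (5) gives $\mathbb E[a(\mathbf w_\tau)]\ge(k/(k+1))^2$. By Theorem 2 and Jensen's inequality, a trial succeeds with probability at least $\frac12(k/(k+1))^{2k}\ge\frac1{2e^2}>\frac1{15}$. ∎

*Proof of Lemma 4.* Fix $z\ge\mathbf w_0$ and let $\xi=\text{Draw}(z)$. Functions written without an argument are evaluated at $z$. We know that $g(z+\xi)=\frac{k+1}kg$. Since $h$ is also affine in each coordinate, (2) gives $\mathbb E[h(z+\xi)]=h+\frac{g\,Dh}{k\,Dg}$. Therefore
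$$\mathbb E\Big[\frac{\rho(z)}{\rho(z+\xi)}\Big]=\frac1{k+1}\Big(k+\frac{g\,Dh}{h\,Dg}\Big)=1-\frac{h\,D\rho}{(k+1)\,Dg}.$$
By (1) and Lemma 2, $D\rho\ge\rho(\mathbf 1)\ge d_{\rm eff}/k$. Using $\ln t\ge1-1/t$ and $h/Dg=C(z)/(n\kappa^2)$, we conclude that
$$\mathbb E\Big[\ln\frac{\rho(z+\xi)}{\rho(z)}\Big]\ge\frac{d_{\rm eff}}{k(k+1)n\kappa^2}\,C(z).$$

Now sum this along the walk. We have $\rho(\mathbf w_0)=1/k$ and $\rho(\mathbf w_N)\le f(\mathbf w_N)=\gamma^N$. By (4), the left sides add up to at most $\ln(k\gamma^N)\le3\ell$. Hence
$$\sum_{s=0}^{N-1}\mathbb E[C(\mathbf w_s)]\le\frac{3Nn\kappa^2}{d_{\rm eff}} .$$

A trial calls Draw$(\mathbf w_s)$ at most once during the walk, and $k^2$ times if $\tau=s$. By (4),
$$\Pr(\tau=s)\le\frac{1-\gamma^{-1}}{1-\gamma^{-N}}\le\frac{\ln\gamma}{1-e^{-1}}\le\frac2{k^2}.$$
Since $\tau$ is independent of the walk, Lemma 1 gives $\mathbb E[Q]\le(1+2)\sum_{s<N}2\,\mathbb E[C(\mathbf w_s)]\le18Nn\kappa^2/d_{\rm eff}$. ∎

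## C Auxiliary proofs

Write $\bar{\mathbf L}_{ij}=\varphi_i^\top\varphi_j$ with $\varphi_i\in\mathbb R^{n+k}$, and let $\mathbf A(z)=\sum_iz_i\varphi_i\varphi_i^\top$. This matrix is linear in $z$ and has the same nonzero eigenvalues as $\mathbf K(z)$. Thus $g(z)=e_k(\mathbf A(z))$ and $h(z)=e_{k-1}(\mathbf A(z))$.

*Proof of Proposition 1.* We follow Anderson, Morley and Trapp [4] (see also [20]) for vectors, and Davis [9] for the passage to matrices.

The parallel sum $p:q=pq/(p+q)$, with $0:0=0$, is continuous, concave and nondecreasing on $\mathbb R_{\ge0}^2$. For $\lambda\in\mathbb R^d_{>0}$ and $1\le j\le d$, let $R_j(\lambda)=e_j(\lambda)/e_{j-1}(\lambda)$. The identities $je_j(\lambda)=\sum_i\lambda_ie_{j-1}(\lambda_{-i})$ and $e_{j-1}(\lambda)=e_{j-1}(\lambda_{-i})+\lambda_ie_{j-2}(\lambda_{-i})$ give
$$jR_j(\lambda)=\sum_i\big(\lambda_i:R_{j-1}(\lambda_{-i})\big)\qquad(j\ge2). \tag{6}$$
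As $R_1$ is linear, induction shows that every $R_j$ extends to a continuous, concave, nondecreasing function on $\mathbb R^d_{\ge0}$. Sending $\lambda_i$ to $\infty$ in $R_j$ and to $0$ in $R_{j-1}$, monotonicity yields
$$R_j(\lambda)\le R_{j-1}(\lambda_{-i})\le R_{j-1}(\lambda). \tag{7}$$
So $e_k^{1/k}=(R_1\cdots R_k)^{1/k}$ is concave, being a geometric mean of concave functions, and it is at least $R_k$. In particular, $\rho\le f$.

Let $\phi$ be either $R_k$ or $e_k^{1/k}$, and let $\lambda(\mathbf X)$ denote the eigenvalues of a PSD matrix $\mathbf X$. By Birkhoff's theorem, the diagonal of $\mathbf X$ in any orthonormal basis is an average of permutations of $\lambda(\mathbf X)$. Hence $\phi(\mathrm{diag}\,\mathbf X)\ge\phi(\lambda(\mathbf X))$. Working in an eigenbasis of $\mathbf M=t\mathbf X+(1-t)\mathbf Y$, with $\mathbf Y\succeq0$ and $t\in[0,1]$, we get
$$\phi(\lambda(\mathbf M))\ge t\,\phi(\mathrm{diag}\,\mathbf X)+(1-t)\,\phi(\mathrm{diag}\,\mathbf Y)\ge t\,\phi(\lambda(\mathbf X))+(1-t)\,\phi(\lambda(\mathbf Y)).$$

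Composing with $\mathbf A(z)$ shows that $f$ and $\rho$ are concave. Where $g>0$ we also have $h>0$, so both functions are smooth there and lie below their tangent planes. By homogeneity these planes pass through the origin, which is (1). ∎

*Proof of Lemma 2.* Let $\lambda$ list the nonzero eigenvalues of $\mathbf L$, and let $R=R_k(\lambda)=\rho(\mathbf 1)$. If $k=1$, then $R=\mathrm{tr}(\mathbf L)\ge d_{\rm eff}$. Otherwise, (6) and (7) give $kR\ge\sum_i(\lambda_i:R)$. If $R<1$, dividing by $R$ would give $k\ge\sum_i\lambda_i/(\lambda_i+R)>d_{\rm eff}$, a contradiction. So $R\ge1$, and $kR\ge\sum_i(\lambda_i:1)=d_{\rm eff}$. ∎

*Proof of Lemma 5.* Diagonalize $\mathbf K(z)=\mathbf U\,\mathrm{diag}(\mu)\,\mathbf U^\top$. Compute $g(z)=e_k(\mu)$, $h(z)=e_{k-1}(\mu)$ and every $e_{k-2}(\mu_{-j})$. Each of these takes $O(mk)$ operations by the usual recurrence, and $k\le m$.

Given $i$, compute $b=\mathbf U^\top(\sqrt{z_j}\,\bar{\mathbf L}_{ji})_j$ in time $O(m^2)$, where $j$ ranges over the support of $z$. The matrix $\mathbf A(z)+\varphi_i\varphi_i^\top$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{z_j}\varphi_j$ together with $\varphi_i$. That Gram matrix is orthogonally similar to
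$$\begin{pmatrix}\mathrm{diag}(\mu)&b\\ b^\top&\mathbf L_{ii}\end{pmatrix}.$$
Hence $\partial_ig(z)=g(z+\mathbf u_i)-g(z)$ is the sum of those $k\times k$ principal minors of this matrix that contain the last index:
$$\partial_ig(z)=\mathbf L_{ii}\,e_{k-1}(\mu)-\sum_jb_j^2\,e_{k-2}(\mu_{-j}).$$
This takes $O(m)$ further operations. ∎

## References

[1] N. Anari and M. Dereziński. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. FOCS, 2020. arXiv:2004.09079.

[2] N. Anari, Y. P. Liu and T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022. arXiv:2204.02570.

[3] N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. COLT, 2016.

[4] W. N. Anderson, T. D. Morley and G. E. Trapp. Symmetric function means of positive operators. *Linear Algebra Appl.* 60:129–143, 1984.

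[5] S. Barthelmé, N. Tremblay and P.-O. Amblard. A faster sampler for discrete determinantal point processes. AISTATS, 2023. arXiv:2210.17358.

[6] D. Calandriello, M. Dereziński and M. Valko. Sampling from a $k$-DPP without looking at all items. NeurIPS, 2020. arXiv:2006.16947.

[7] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM, 2016.

[8] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.

[9] C. Davis. All convex invariant functions of Hermitian matrices. *Arch. Math.* 8, 1957.

[10] M. Dereziński, D. Calandriello and M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. NeurIPS, 2019. arXiv:1905.13476.

[11] M. Dereziński, M. K. Warmuth and D. Hsu. Leveraged volume sampling for linear regression. NeurIPS, 2018. arXiv:1802.06749.

[12] J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8, 1998.

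[13] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23, 2013.

[14] W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Appl. Statist.* 41, 1992.

[15] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[16] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5, 2012.

[17] Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. FOCS, 2015.

[18] M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.* 9:305–312, 1957.

[19] A. Rudi, D. Calandriello, L. Carratino and L. Rosasco. On fast leverage score sampling and optimal learning. NeurIPS, 2018.

[20] S. Sra. New concavity and convexity results for symmetric polynomials and their ratios. *Linear Multilinear Algebra* 68:1031–1038, 2020. arXiv:1803.10141.
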